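\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\softmax}{softmax}
\newcommand{\C}{\mathcal{C}^{*}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\T}{\mathsf{T}}

\title{A cube law for the confidence of entropy-optimal networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropy-optimal networks (EON) were proposed as humble classifiers that (i) come with a convexity criterion for the uniqueness of their predictions, and (ii) allow each layer its own temperature. We determine how confident a network with a convex inference problem can be. At depth $N$ and equal temperatures, the predictions for any two inputs are within total variation distance $(9/2)^{1/4}N^{-3/4}$, whatever the weights and layer sizes. Both the exponent and the constant are optimal. To assign two different labels with log-odds $2\ell$, the ratio of the highest temperature to the output temperature must be at least $\frac13\ell(\ell-\tanh\ell)N^3$, and asymptotically this suffices. The same law gives the width needed by a layered Boltzmann machine with convex mean-field inference. On general architectures with bounded degree and comparable temperatures, the largest response of the output is, up to constants, the fourth root of the $4$-modulus of the input--output paths. Finally, we construct non-convex networks that have a unique prediction for every input and escape these bounds.
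\end{abstract}

\section{Introduction}

An energy-based classifier labels a data point by minimizing a function of its internal states. The prediction is well defined only if the minimizer is unique, and the usual way to guarantee this is to make the function convex. Convexity limits the couplings between the layers, which are also the only channel from the input to the output.

The entropy-optimal network (EON) of Bassetti, Posp\'i\v{s}il, Groom, O'Kane and Horenko \cite{eon} makes this conflict concrete. Each layer is a probability vector, neighbouring layers interact bilinearly, and layer $n$ has an entropy term with its own coefficient $\epsilon_n$, which we call its temperature. Those authors give a spectral condition under which inference is convex. They also argue for dropping the equilibrium assumption of Boltzmann machines, and they aim at models that are not over-confident. They do not relate these three features quantitatively, and their synthetic benchmarks use a single entropic layer. We therefore ask: \emph{how confident can a deep EON be if its inference problem is convex, and how far from equal temperatures must it operate to reach a given confidence?}

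\subsection{Convex energy-based models}

Several sufficient conditions for convexity are known. Besides the one in \cite{eon}, there is the monotonicity constraint of Feng, Winston and Kolter \cite{fwk}, and the criterion of Wang \cite{wang}, which has the best constant among Euclidean spectral conditions. Feng et al.\ report that their constraint often leaves the output marginals too close to uniform, and they sharpen the marginals after inference. To our knowledge, the size of this effect has not been determined. Our upper bounds assume only convexity, so they hold under each of these conditions and under any future improvement.

A classical way to make a layered energy behave like a feedforward network is to scale its layers geometrically \cite{xs}. For EON this means a temperature ratio that is exponential in the depth. We will see that a cubic ratio is necessary and sufficient to carry a confident binary decision.

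Two lines of work are related to our proofs. Pemantle and Peres \cite{pp} characterized boundary influence for the Ising model on trees, with given couplings, by nonlinear capacities of exponents $2$ and $3$. We optimize over all couplings of a mean-field model on a general graph, and the exponent becomes $4$. Pigola, Rigoli and Setti \cite{prs} proved non-existence theorems for logistic equations on manifolds under spectral and growth assumptions. Our upper bounds rest on a discrete form of the same competition between a spectral inequality and a superlinear term.

In the following section we obtain (i) the sharp law for layered networks (Theorem~\ref{thm:cube}), (ii) its extension, up to constants, to other temperature profiles and architectures (Theorem~\ref{thm:mod}), and (iii) a proof that uniqueness alone implies no such law (Theorem~\ref{thm:escape}).

\section{Results}

\subsection{Notation}

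We write $\mathbb P^K$ for the simplex of probability vectors in $\mathbb R^K$ and $\langle\cdot,\cdot\rangle$ for the dot product. Logarithms are natural and act entrywise. We put $\sigma=(1,-1)^\T$ and describe $\gamma\in\mathbb P^2$ by its mean $\langle\sigma,\gamma\rangle\in[-1,1]$. A sum over $ij$ runs over unordered edges.

\subsection{Formulation}

\paragraph{Architecture and inference.}
An \emph{architecture} is a finite connected graph, whose vertices are called units, together with a non-empty set $I$ of input units, an output unit $o\notin I$, and temperatures $\epsilon_i>0$. A \emph{network} on it consists of sizes $K_i$, matrices $A_{ij}=A_{ji}^\T\in\mathbb R^{K_i\times K_j}$ on the edges, and biases $b_i\in\mathbb R^{K_i}$ for $i\notin I$. The \emph{input} supplies the remaining biases $b_i$, $i\in I$. Inference minimizes
\begin{equation}\label{eq:F}
F_b(\gamma)=\sum_i\langle b_i,\gamma_i\rangle+\sum_{ij}\langle\gamma_i,A_{ij}\gamma_j\rangle+\sum_i\epsilon_i\langle\gamma_i,\log\gamma_i\rangle,
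\qquad \gamma_i\in\mathbb P^{K_i}.
\end{equation}
Minimizing over one unit at a time shows that every minimizer is \emph{stationary}, that is,
\begin{equation}\label{eq:stat}
\gamma_i=\softmax\Big(-\epsilon_i^{-1}\Big(b_i+\sum_jA_{ij}\gamma_j\Big)\Big)\quad\text{for all }i.
\end{equation}

\paragraph{The EON chain.}
An EON of depth $N$ is the path $1,\dots,N+1$ with $I=\{1\}$ and $o=N+1$. It has $b_n=0$ for $n>1$ and $A_{n,n+1}=-\delta_n\log\theta^{(n)}$, where $\delta_n>0$ and $\theta^{(n)}$ is a positive column-stochastic matrix. A data point $X$ enters through
\[
\{b_1\}_k=\sum_d\{\gamma_{(0)}\}_d\,(X_d-S_{d,k})^2,
\]
where $S$ holds the reference positions and $\gamma_{(0)}$ the feature weights. Then \eqref{eq:F} is the $\Gamma$-problem of \cite{eon}. Our upper bounds allow any $b_1$, so they do not depend on the choice of distance or of $\gamma_{(0)}$.

\paragraph{Contrast.}
If the minimizer is unique for every input, the \emph{contrast} of the network is the supremum of $\frac12\|\gamma_o-\gamma_o'\|_1$, where $\gamma,\gamma'$ are the minimizers for two inputs. If two inputs receive different labels, each with probability at least $p$, then the contrast is at least $2p-1$.

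A network is \emph{convex} if $F_b$ is convex, a property that does not depend on $b$. For a given architecture, we denote by $\C$ the supremum of the contrast over all convex networks, of all sizes $K_i$. The following elementary lemma shows that convexity is the same as uniqueness that survives every change of the biases.

\begin{lemma}[Convexity and robust uniqueness]\label{lem:convex}
The following are equivalent.
\begin{enumerate}
\item[(i)] The network is convex.
\item[(ii)] $\sum_i\epsilon_i\|v_i\|_1^2+2\sum_{ij}\langle v_i,A_{ij}v_j\rangle\ge0$ whenever the entries of each $v_i$ sum to zero.
\item[(iii)] $F_b$ has exactly one minimizer for every choice of the biases at all units.
\end{enumerate}
In this case the minimizer is the only stationary point.
\end{lemma}

\begin{proof}
The second derivative of $F_b$ in direction $v$ is
$\sum_{i}\epsilon_i\sum_k v_{i,k}^2/\gamma_{i,k}+2\sum_{ij}\langle v_i,A_{ij}v_j\rangle$.
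The infimum of $\sum_kv_{i,k}^2/\gamma_{i,k}$ over positive $\gamma_i\in\mathbb P^{K_i}$ is $\|v_i\|_1^2$, by Cauchy--Schwarz and by letting $\gamma_i$ approach $|v_i|/\|v_i\|_1$. Hence (i) and (ii) are equivalent.

Under (i), stationary points are minimizers. Two distinct minimizers would make $F_b$ constant on an interior segment. This is impossible, because the fourth derivative in a direction $v\neq0$ is $2\sum_{i,k}\epsilon_iv_{i,k}^4/\gamma_{i,k}^3>0$.

Assume (iii). Let $\bar F$ be the convex envelope of $F_0$, and let $-b$ be a subgradient of $\bar F$ at a relative interior point $\gamma$. By compactness, $(\gamma,\bar F(\gamma))$ is a convex combination, with positive weights, of points on the graph of $F_0$. Each of these minimizes $F_b$, so all of them lie over $\gamma$. Thus $F_0=\bar F$ in the relative interior, and (i) follows by continuity.
\end{proof}

\subsection{Reduction to edge weights}

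The next two lemmas replace a network by one number per edge. The mechanism is as follows. By Lemma~\ref{lem:convex}, the couplings must be dominated by the \emph{smallest} curvature of the entropy. Moving a unit by a finite distance $m$ costs more than this curvature accounts for, and the excess has order $m^4$.

\begin{lemma}[From networks to weights]\label{lem:weights}
Let $\gamma,\gamma'$ be the minimizers of a convex network for two inputs. Put
\[
v_i=\tfrac12(\gamma_i-\gamma_i'),\quad m_i=\|v_i\|_1,\quad a_i=\epsilon_im_i^2,\quad
w_{ij}=-\langle v_i,A_{ij}v_j\rangle,\quad W_i=\sum_jw_{ij}.
\]
Then $m_i<1$, and
\begin{align}
2\sum_{ij}w_{ij}s_is_j&\le\sum_ia_is_i^2&&\text{for every real vector }s,\label{eq:psd}\\
W_i&\ge\epsilon_im_i\artanh m_i\ge a_i+\frac{a_i^2}{3\epsilon_i}&&\text{for every }i\notin I.\label{eq:excess}
\end{align}
\end{lemma}

\begin{proof}
The minimizers have positive entries, so $m_i<1$. Lemma~\ref{lem:convex}(ii), applied to the vectors $s_iv_i$, gives \eqref{eq:psd}.

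For $i\notin I$, equation \eqref{eq:stat} shows that $\epsilon_i(\log\gamma_i-\log\gamma_i')+2\sum_jA_{ij}v_j$ is a constant vector. Taking its dot product with $v_i$ gives
\[
4W_i=\epsilon_i\langle\gamma_i-\gamma_i',\log\gamma_i-\log\gamma_i'\rangle .
\]
We now use the known sharp lower bound for this symmetrized relative entropy \cite{gil}, and include its proof. Suppose $m_i>0$. The set of states where $\gamma_i>\gamma_i'$ has some mass $p$ under $\gamma_i'$ and mass $p+m_i$ under $\gamma_i$. By the log-sum inequality, the last dot product is at least $m_i\int_p^{p+m_i}\frac{du}{u(1-u)}$. The integral is smallest when the interval is centred at $\frac12$, where it equals $4\artanh m_i$. Finally, $\artanh m\ge m+m^3/3$.
\end{proof}

For the converse we add an auxiliary vertex $0$, joined to every input unit, and always put $s_0=0$.

\begin{lemma}[From weights to networks]\label{lem:build}
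Let $w_{ij}\ge0$ be weights on the edges, including the auxiliary ones. Put $\En(s)=\sum_{ij}w_{ij}(s_i-s_j)^2$. For each unit $i$, define $W_i$, $m_i\in[0,1)$ and $d_i$ by
\[
W_i=\sum_jw_{ij}=\epsilon_im_i\artanh m_i,\qquad d_i=W_i-\epsilon_im_i^2 .
\]
Then $d_i\le W_i^2/(3\epsilon_i)$. If
\begin{equation}\label{eq:hardy}
\sum_id_is_i^2\le\En(s)\quad\text{for all }s,
\end{equation}
then there is a convex network with all $K_i=2$ whose output means for two inputs are $m_o$ and $-m_o$. In particular $\C\ge m_o$. On a chain, this network can be taken to be an EON.
\end{lemma}

\begin{proof}
With $\ell=\artanh m_i$, the bound on $d_i$ is equivalent to $\ell\cosh\ell\le(1+\ell^2/3)\sinh\ell$. This holds term by term in the Taylor series.

Set $J_{ij}=w_{ij}/(m_im_j)$ and $h_i=w_{0i}/m_i$, with value zero when the weight is zero or absent. Take $A_{ij}=-J_{ij}\sigma\sigma^\T$ and $b_i=\mp h_i\sigma$. In terms of the means $x_i$, equation \eqref{eq:stat} reads
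\[
\epsilon_i\artanh x_i=\pm h_i+\sum_jJ_{ij}x_j,
\]
and $x=\pm m$ solves it. Units with $m_i=0$ are uncoupled. At the other units every zero-sum vector has the form $v_i=m_is_i\sigma/2$, and the form in Lemma~\ref{lem:convex}(ii) becomes $\En(s)-\sum_id_is_i^2$. So the network is convex, and $\pm m$ are its minimizers.

On a chain, let $\theta^{(n)}$ be the doubly stochastic matrix with entries proportional to $\exp(J_{n,n+1}\sigma_k\sigma_l/\delta_n)$. A single feature with reference positions $\pm1$ produces every input field $h_1$. These choices change $F_b$ only by a constant.
\end{proof}

\subsection{Layered networks}

An architecture is \emph{layered with depth $N$ and ratio $R$} if the following hold:
\begin{itemize}
\item the units are divided into layers $V_1=I,V_2,\dots,V_{N+1}$, with $o\in V_{N+1}$;
\item edges join consecutive layers only;
\item $\sum_{i\in V_n}\epsilon_i\le R\epsilon_o$ for every $n\le N$.
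\end{itemize}
It is \emph{full} if these $N$ inequalities are equalities and consecutive layers are completely connected. For an EON chain one can take $R=\max_{n\le N}\epsilon_n/\epsilon_{N+1}$. For the mean-field free energy of a deep Boltzmann machine, all temperatures are equal and one can take $R$ to be the width. Define
\[
\Phi_R(m)=\ell\,(\ell-m)+\frac{\ell^4}{3R},\qquad \ell=\artanh m .
\]
This is an increasing continuous bijection from $[0,1)$ onto $[0,\infty)$.

\begin{lemma}[Layered networks: upper bound]\label{lem:upper}
For all $N\ge1$ and $R>0$, a layered architecture satisfies $\Phi_R(\C)\le3R/N^3$.
\end{lemma}

\begin{proof}
Rescale $F_b$ so that $\epsilon_o=1/R$. We use the notation of Lemma~\ref{lem:weights}, with $m=m_o>0$ and $\ell=\artanh m$. For $n\le N$, put $\alpha_n=\sum_{i\in V_n}a_i\le1$, and let $\omega_n$ be the total weight between $V_n$ and $V_{n+1}$. Summing \eqref{eq:excess} over a layer and using Cauchy--Schwarz gives
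\begin{equation}\label{eq:layer}
\omega_{n-1}+\omega_n\ge\alpha_n+\alpha_n^2/3,\qquad 2\le n\le N .
\end{equation}
Units of $V_{N+1}$ with $a_i=0$ carry no weight and can be ignored. Put $q=\sum_{i\in V_{N+1}}W_i^2/a_i$. By \eqref{eq:excess}, every term of $q-\omega_N=\sum_{i\in V_{N+1}} W_i(W_i/a_i-1)$ is non-negative. Keeping only the term $i=o$, we get $q\ge\ell^2/R$ and $q-\omega_N\ge\ell(\ell-m)/R$. Therefore
\begin{equation}\label{eq:q}
\Phi_R(m)/R\le q-\omega_N+q^2/3 .
\end{equation}

Apply \eqref{eq:psd} to a vector equal to a constant $s_n$ on $V_n$ for $n\le N$, and to $s_NW_i/a_i$ at $i\in V_{N+1}$. This gives
\begin{equation}\label{eq:test}
s_N^2\,q\le\sum_{n=1}^N\alpha_ns_n^2-2\sum_{n=1}^{N-1}\omega_ns_ns_{n+1}.
\end{equation}
Taking only $s_N$ non-zero shows that $q\le\alpha_N\le1$. Since $\omega_N\ge0$, this and \eqref{eq:q} settle the case $N=1$.

For $N\ge2$, choose
\[
s_n=n(n+1),\qquad c_n=s_n^2-2s_n=(n-1)n(n+1)(n+2).
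\]
Then $c_1=0$ and $2s_ns_{n+1}=c_n+c_{n+1}$. Hence
\[
2\sum_{n=1}^{N-1}\omega_ns_ns_{n+1}=\sum_{n=2}^Nc_n(\omega_{n-1}+\omega_n)-c_N\omega_N .
\]
Inserting this and \eqref{eq:layer} into \eqref{eq:test}, we obtain
\[
s_N^2\,q-c_N\omega_N\le4+\sum_{n=2}^Ng_n(\alpha_n),\qquad g_n(x)=2s_nx-c_nx^2/3 .
\]
The maximum of $g_n$ is $3s_n^2/c_n=3+\frac{6}{(n-1)(n+2)}$. Also $g_N(\alpha_N)\le g_N(q)+g_N(\alpha_N-q)$, because $0\le q\le\alpha_N$. Moving $g_N(q)$ to the left gives
\begin{equation}\label{eq:sum}
c_N\Big(q-\omega_N+\frac{q^2}3\Big)\le4+\sum_{n=2}^N\Big(3+\frac6{(n-1)(n+2)}\Big).
\end{equation}
It remains to compare the right side with $3c_N/N^3=3N+6-3/N-6/N^2$. For $N=2$ we have $8.5\le9$, and for $N=3$ we have $12.1\le40/3$. For $N\ge4$, the identity $\sum_{n\ge2}\frac1{(n-1)(n+2)}=\frac{11}{18}$ bounds the right side by $3N+\frac{14}3\le3c_N/N^3$. Now \eqref{eq:q} and \eqref{eq:sum} prove the claim.
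\end{proof}

\begin{lemma}[Layered networks: construction]\label{lem:lower}
A full layered architecture satisfies $\Phi_R(\C)\ge(1-O(N^{-1/2}))\,3R/N^3$, with an absolute implied constant.
\end{lemma}

\begin{proof}
Let $N\ge2$. First consider the chain with $\epsilon_1=\dots=\epsilon_N=1$ and $\epsilon_{N+1}=1/R$. Put $k=\lceil N^{1/3}\rceil$ and $\lambda=1-k^{-2}$. Let $m=\tanh\ell>0$ be chosen below. Give the edge $\{n,n+1\}$ the weight
\[
\omega_n=\frac{3\lambda}{2(n+k+1)^2}\quad(0\le n<N),\qquad \omega_N=\frac{m\ell}R .
\]
Then $m_o=m$ in Lemma~\ref{lem:build}. To verify \eqref{eq:hardy}, it suffices to find $u$, positive on the units and with $u_0=0$, such that
\begin{equation}\label{eq:super}
\frac1{u_i}\sum_jw_{ij}(u_i-u_j)\ge d_i\quad\text{for every unit }i .
\end{equation}
This is the standard ground-state argument: multiply by $s_i^2$, sum over $i$, and use $(u_i-u_j)(s_i^2/u_i-s_j^2/u_j)\le(s_i-s_j)^2$ on each edge between units. We take
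\[
u_n=(n+k)(n+k+1)\quad(1\le n\le N),\qquad u_{N+1}=u_N\,\ell/m .
\]

At the output, both sides of \eqref{eq:super} equal $m(\ell-m)/R$.

At a unit $n<N$, write $j=n+k$. Since $u_n-u_{n-1}\ge2j$ and $u_{n+1}-u_n=2(j+1)$, the left side of \eqref{eq:super} is at least $3\lambda/(j^2(j+1)^2)$. The right side is at most $W_n^2/3=\frac34\lambda^2(j^{-2}+(j+1)^{-2})^2$. So \eqref{eq:super} follows from
\[
\lambda\le1-j^{-2}\le1-\Big(\frac{2j+1}{2j^2+2j+1}\Big)^2=\frac{4j^2(j+1)^2}{(j^2+(j+1)^2)^2}.
\]

At unit $N$, with $j=N+k$, it suffices that
\[
\frac{3\lambda}{j^2(j+1)}\ge\frac{\ell(\ell-m)}R+\frac{(\omega_{N-1}+\omega_N)^2}3 .
\]
Put $H=\Phi_R(m)/R$. Since $\omega_N\le\ell^2/R$, we have $\ell(\ell-m)/R+\omega_N^2/3\le H$. The right side is therefore at most $(\sqrt H+\omega_{N-1}/\sqrt3)^2$. We define $m$ by
\[
\sqrt H=\sqrt{\frac{3\lambda}{j^2(j+1)}}-\frac{\sqrt3\,\lambda}{2j^2}>0 .
\]
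Then \eqref{eq:super} holds everywhere, and $H=3N^{-3}(1-O(N^{-1/2}))$.

For a general full architecture with $\epsilon_o=1/R$, put $V_0=\{0\}$. Let $p_i=\epsilon_i$ on $V_1,\dots,V_N$, let $p_0=p_o=1$, and let $p_i=0$ on $V_{N+1}\setminus\{o\}$. Use the weights $w_{ij}=\omega_np_ip_j$ between $V_n$ and $V_{n+1}$, and let $u$ equal $u_n$ on $V_n$. At each unit $i$, both sides of \eqref{eq:super} are $p_i$ times those for the chain.
\end{proof}

\begin{theorem}[the cube law]\label{thm:cube}
Every layered architecture of depth $N$ and ratio $R$ satisfies
\begin{equation}\label{eq:cube}
\Phi_R(\C)\le\frac{3R}{N^3},\qquad\text{and hence}\qquad
\C\le\Big(\frac{9R^2}{R+1}\Big)^{1/4}N^{-3/4}.
\end{equation}
For full architectures, $\Phi_R(\C)=(1-O(N^{-1/2}))\,3R/N^3$ uniformly in $R>0$. This is achieved with binary units, and on a chain by an EON. In particular, for full architectures and $N\to\infty$:
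\begin{enumerate}
\item[(a)] if $R$ is fixed, the ratio of the two sides of the second inequality in \eqref{eq:cube} tends to $1$;
\item[(b)] if $R/N^3\to\tau\in[0,\infty]$, then $\C\to\tanh\ell$, where $\ell\in[0,\infty]$ solves $\ell(\ell-\tanh\ell)=3\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
The statements about $\Phi_R(\C)$ are Lemmas~\ref{lem:upper} and~\ref{lem:lower}. We have $\Phi_R(m)\ge(1+1/R)\,m^4/3$, and the ratio of the two sides tends to $1$ as $m\to0$. This gives the second inequality and (a). In (b), the case $\tau=0$ follows from \eqref{eq:cube}. If $\tau>0$, then $R\to\infty$, so the term $\ell^4/(3R)$ tends to zero uniformly for bounded $\ell$. The claim follows by monotonicity.
\end{proof}

\subsection{General temperatures and architectures}

Let $\mathcal P$ be the set of simple paths from $I$ to $o$, endpoints included. The vertex $4$-modulus of this family is
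\begin{equation}\label{eq:mod}
\M=\min\Big\{\sum_i\epsilon_i\rho_i^4\ :\ \sum_{i\in P}\rho_i\ge1\text{ for all }P\in\mathcal P\Big\}.
\end{equation}
This is a variant of Duffin's extremal length \cite{duffin}. See \cite{apc} for moduli on graphs and for their dual description by weighted paths, which we use below. The minimizer $\rho$ is non-negative. Testing with the indicator of $o$ shows that $\M\le\epsilon_o$. Let $\Delta$ be the maximum degree, and $\kappa$ the largest ratio $\epsilon_i/\epsilon_j$ of adjacent units.

\begin{lemma}[Modulus: upper bound]\label{lem:modupper}
We have $\C\le B\,(\M/\epsilon_o)^{1/4}$ with $B=(16+24\Delta\kappa^{1/4})^{1/2}$. On a tree with one input unit, this holds with $B=4$.
\end{lemma}

\begin{proof}
We use the notation of Lemma~\ref{lem:weights}. Let $t_i$ be the least value of $\sum_{j\in P}\rho_j$ over paths $P$ from $I$ to $i$. Then $t_i=\rho_i$ on $I$, $t_o\ge1$, and $t_j\le t_i+\rho_j$ on edges. Put
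\[
y_i=\min(t_i^4,\,4t_i^2\rho_i^2),\qquad c_i=t_i^4-y_i,\qquad
e_{ij}=2t_i^2t_j^2-c_i-c_j=y_i+y_j-(t_i^2-t_j^2)^2 .
\]
Thus $c_i\ge0$, with $c_i=0$ on $I$. We claim that on every edge
\begin{equation}\label{eq:e}
0\le e_{ij}\le8t_it_j(\rho_i^2+\rho_j^2).
\end{equation}
Assume $t_i\le t_j$. Then $(t_j^2-t_i^2)^2\le y_j$, which gives the lower bound. If $t_j\le2\rho_j$, the upper bound follows from $e_{ij}\le2t_i^2t_j^2$. Otherwise $t_j<2t_i$, and it follows from $e_{ij}\le y_i+y_j$.

Inequality \eqref{eq:psd} with $s_i=t_i^2$ can be written as
\[
0\le\sum_i(a_it_i^4-c_iW_i)-\sum_{ij}w_{ij}e_{ij}.
\]
Put $f_i=\epsilon_i^{1/4}t_im_i$ and $r_i=\epsilon_i^{1/4}\rho_i$. Using \eqref{eq:excess} where $c_i>0$, and then $m_i\le1$, we get
\[
a_it_i^4-c_iW_i\le\epsilon_i\Big(m_i^2y_i-\frac{(t_i^4-y_i)m_i^4}3\Big)\le\frac{16f_i^2r_i^2-f_i^4}3 .
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:cacc}
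\|f\|_4^4\le16\|f\|_4^2\|r\|_4^2-3\sum_{ij}w_{ij}e_{ij}.
\end{equation}

On a tree with one input, removing an edge $ij$ leaves a component $U$ without an input. Applying \eqref{eq:psd} to the indicator of $U$ gives $w_{ij}\ge\sum_{k\in U}(W_k-a_k)\ge0$. So the last term of \eqref{eq:cacc} can be dropped.

In general, \eqref{eq:psd} restricted to two units gives $|w_{ij}|\le\sqrt{a_ia_j}$. By \eqref{eq:e} and H\"older's inequality over ordered adjacent pairs,
\[
\sum_{ij}|w_{ij}|e_{ij}\le8\kappa^{1/4}\sum_{ij}f_if_j(r_i^2+r_j^2)\le8\Delta\kappa^{1/4}\|f\|_4^2\|r\|_4^2 .
\]
In both cases $\epsilon_o^{1/4}m_o\le\|f\|_4\le B\|r\|_4=B\M^{1/4}$.
\end{proof}

\begin{lemma}[Modulus: construction]\label{lem:modlower}
Let $o'$ be a neighbour of $o$, and put $\eta=\min(1,\epsilon_{o'}/\epsilon_o)$. Then $\C\ge0.3\sqrt\eta\,(\M/\epsilon_o)^{1/4}$.
\end{lemma}

\begin{proof}
The Karush--Kuhn--Tucker conditions for \eqref{eq:mod} give a family of paths $P\in\mathcal P$ and numbers $\mu_P>0$ such that
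\[
\epsilon_i\rho_i^3=\sum_{P\ni i}\mu_P,\qquad \sum_{i\in P}\rho_i=1 .
\]
It follows that $\rho$ is positive along these paths and that $\sum_P\mu_P=\M$. Prefix each path with the vertex $0$, put $\rho_0=0$, and define
\[
\En_P(s)=\sum_{ij\in P}\frac{(s_i-s_j)^2}{\rho_i+\rho_j}.
\]
The denominators sum to at most $2$. By Cauchy--Schwarz, $s_i^2\le2\En_P(s)$ for all $i\in P$.

Let $\bar w$ be the edge weights of the form $\bar\En=\frac1{10}\sum_P\mu_P\En_P$. A path has at most two edges at each unit, so $\bar W_i=\sum_j\bar w_{ij}\le\epsilon_i\rho_i^2/5$. Hence
\[
\sum_i\frac{\bar W_i^2}{\epsilon_i}s_i^2\le\frac1{25}\sum_P\mu_P\sum_{i\in P}\rho_is_i^2\le\frac45\bar\En(s),
\qquad \M s_o^2\le20\,\bar\En(s).
\]
Obtain $w$ from $\bar w$ by adding $z=\frac\eta{10}\sqrt{\epsilon_o\M}\le\eta\epsilon_o/10$ on the edge $oo'$. Both ends of this edge have temperature at least $\eta\epsilon_o$. Using $d_i\le W_i^2/(3\epsilon_i)$ and $s_{o'}^2\le2s_o^2+2(s_o-s_{o'})^2$, we find
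\begin{align*}
\sum_id_is_i^2&\le\frac8{15}\bar\En(s)+\frac{2z^2}{3\eta\epsilon_o}\big(3s_o^2+2(s_o-s_{o'})^2\big)\\
&\le\frac{14}{15}\bar\En(s)+\frac{2z}{15}(s_o-s_{o'})^2\le\En(s).
\end{align*}
So Lemma~\ref{lem:build} applies. Finally, $m_o^2/(1-m_o^2)\ge m_o\artanh m_o\ge z/\epsilon_o$. Since $z/\epsilon_o\le\frac1{10}$, this gives $m_o^2\ge\frac\eta{11}\sqrt{\M/\epsilon_o}$.
\end{proof}

\begin{theorem}[contrast and the $4$-modulus]\label{thm:mod}
Every architecture satisfies
\[
0.3\,\kappa^{-1/2}\Big(\frac{\M}{\epsilon_o}\Big)^{1/4}\le\C\le\big(16+24\Delta\kappa^{1/4}\big)^{1/2}\Big(\frac{\M}{\epsilon_o}\Big)^{1/4}.
\]
For an EON chain with $\epsilon_N\ge\epsilon_{N+1}$ and otherwise arbitrary temperatures,
\begin{equation}\label{eq:series}
0.3\le\C\cdot\Big(\sum_{n=1}^{N+1}\big(\epsilon_{N+1}/\epsilon_n\big)^{1/3}\Big)^{3/4}\le4 .
\end{equation}
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:modupper} and~\ref{lem:modlower}, using $\eta\ge1/\kappa$ in general and $\eta=1$, $B=4$ for the chain. A chain has one path, and H\"older's inequality gives $\M=(\sum_n\epsilon_n^{-1/3})^{-3}$.
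\end{proof}

\subsection{Uniqueness without convexity}

Convexity demands uniqueness for all biases. One could ask for less, namely uniqueness for all inputs with the other biases held fixed. We show that this weaker property does not limit the contrast. The idea is to design a large hidden layer that cancels the entropy of its neighbours. Let
\[
\varphi(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x),\qquad \varphi''(x)=\frac1{1-x^2}.
\]
Up to a constant, $\varphi(x)$ is the entropy term of a binary unit with mean $x$ and temperature $1$.

\begin{lemma}[Entropy as a cumulant generating function]\label{lem:levy}
For every $c>0$ there are symmetric, finitely supported probability distributions $\nu$ on $\mathbb R$ for which $\Lambda(x)=\log\sum_\xi\nu(\xi)e^{x\xi}$ satisfies $\Lambda''<c\varphi''$ on $(-1,1)$ and is as close to $c\varphi$ as desired, uniformly on $[-1,1]$.
\end{lemma}

\begin{proof}
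For $|x|<1$ we have
\[
c\varphi(x)=\int_{\mathbb R}(e^{xt}-1-xt)\,\frac{c\,e^{-|t|}}{2t^2}\,dt,
\]
because both sides have the same second derivative and vanish at $0$ together with their first derivatives. By the L\'evy--Khintchine formula and its extension to exponential moments \cite[Theorems 8.1 and 25.17]{sato}, there is a symmetric random variable $Y$ with $\log\mathbb Ee^{xY}=c\varphi(x)$ on $(-1,1)$.

For $0<\lambda<1$, the cumulant generating function of $\lambda Y$ is $c\varphi(\lambda x)$. It is finite on a neighbourhood of $[-1,1]$. On $(-1,1)$ its second derivative is at most $\lambda^2c\varphi''\le c\varphi''-(1-\lambda^2)c$. Round $\lambda Y$ towards zero onto finite symmetric grids that become fine and wide. By dominated convergence, the cumulant generating functions converge in $C^2[-1,1]$, so eventually $\Lambda''<c\varphi''$. Now take $\lambda$ close to $1$.
\end{proof}

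\begin{theorem}[confident networks with unique predictions]\label{thm:escape}
For every even $N\ge2$ there are EONs of depth $N$, with all temperatures equal to $1$, that have exactly one stationary point for every input and have contrast arbitrarily close to $1$.
\end{theorem}

\begin{proof}
Write $N=2M$. The odd layers are binary, with means $x_0,\dots,x_M$. Up to a constant, the input term is $-hx_0$ for some $h\in\mathbb R$. Put $\beta_j=\frac12$ for $j<M$ and $\beta_M=1$. For $1\le j\le M$, put
\[
c_j=\tfrac12+\beta_j,\qquad z_j=\big(\tfrac12x_{j-1}+\beta_jx_j\big)/c_j,
\]
and take $\nu_j,\Lambda_j$ from Lemma~\ref{lem:levy} with $c=c_j$. The states of layer $2j$ are the points $\xi$ in the support of $\nu_j$, and state $\xi$ has energy $-\log\nu_j(\xi)-\xi z_j$. This defines a chain of the form \eqref{eq:F}.

At a stationary point, each even layer is the unique minimizer given its neighbours. Eliminating these layers shows that $x$ is a critical point of
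\[
\tilde F(x)=-hx_0+\tfrac12\varphi(x_0)+\sum_{j=1}^M\Big[\tfrac12\varphi(x_{j-1})+\beta_j\varphi(x_j)-\Lambda_j(z_j)\Big].
\]
For any direction $(p,q)$, the concavity of $1-x^2$ and Cauchy--Schwarz give
\[
\frac{(\frac12p+\beta_jq)^2}{c_j(1-z_j^2)}
\le\frac{(\frac12p+\beta_jq)^2}{\frac12(1-x_{j-1}^2)+\beta_j(1-x_j^2)}
\le\frac{\frac12p^2}{1-x_{j-1}^2}+\frac{\beta_jq^2}{1-x_j^2}.
\]
Since $\Lambda_j''<c_j\varphi''$, each bracket is strictly convex in its two variables. So $\tilde F$ is strictly convex, and the stationary point is unique for every $h$.

As $\Lambda_j\to c_j\varphi$, each bracket converges uniformly to a Jensen gap, which is non-negative and vanishes only when $x_{j-1}=x_j$. The limit of $\tilde F$ thus has the unique minimizer $x_0=\dots=x_M=\tanh2h$. By compactness, the minimizers of $\tilde F$ converge to it. The inputs $\pm h$, with $h$ large, give contrast close to $1$.

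It remains to write the chain as an EON. Fix any $\delta_n>0$. For $n=1,\dots,N$ in turn, let $b$ be the current bias of layer $n$, excluding the input term, and write
\[
\{A_{n,n+1}\}_{k,l}+b_k=-\delta_n\log\theta^{(n)}_{k,l}-\delta_n\log Z_l ,
\]
where $Z_l$ is chosen so that column $l$ of $\theta^{(n)}$ sums to one. Move $-\delta_n\log Z$ into the bias of layer $n+1$. This leaves $F_b$ unchanged, and it preserves the symmetry that changes the sign of all states. The bias left on the binary output is therefore constant and can be dropped.
\end{proof}

\subsection{Examples}

\paragraph{Equal temperatures.}
For $R=1$, Theorem~\ref{thm:cube} gives $\C\le(9/2)^{1/4}N^{-3/4}$. A convex EON with ten entropic layers at equal temperatures therefore cannot give two inputs different labels with probability $63\%$ each.

\paragraph{A prescribed confidence.}
Giving two inputs different labels with probability $95\%$ each requires $R\ge0.28N^3$, while $R=0.281N^3$ suffices for large $N$. For an EON this is a temperature ratio. For a layered Boltzmann machine with convex mean-field free energy it is the number of units per layer.

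\paragraph{Cooling schedules.}
Let $\epsilon_n=(N+2-n)^p$ with $p\ge0$. By \eqref{eq:series}, $\C$ has order $N^{-(3-p)/4}$ for $p<3$, order $(\log N)^{-3/4}$ for $p=3$, and order $1$ for $p>3$.

\paragraph{Trained networks.}
The chains that attain the cube law do not rely on parameters that training would reject. Each is a fixed point of the training algorithm of \cite{eon} on a data set with two points (Section~\ref{sec:train}).

\paragraph{Lattices.}
Place units of temperature $1$ on the nearest-neighbour box $\{-L,\dots,L\}^D$, with the inputs on the boundary and the output at the centre. Theorem~\ref{thm:mod} and Section~\ref{sec:box} show that $\C$ has order $L^{-(4-D)/4}$ for $D\le3$, order $(\log L)^{-3/4}$ for $D=4$, and order $1$ for $D\ge5$. So convexity forces the influence of a distant boundary to vanish exactly when $D\le4$.

\section{Methods}

\subsection{Training data for the extremal chains}\label{sec:train}

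Take the chain of Lemma~\ref{lem:lower}, with the numbers $m_n$, $J_{n,n+1}$ and $h_1$ of Lemma~\ref{lem:build}. All of them are positive. Use one feature, the two data points $\pm X$ with $X=\sqrt{h_1/m_1}$, and soft labels with means $\pm m_{N+1}$. Fix $\gamma_{(0)}=\frac12$, and set $\delta_n=J_{n,n+1}/\artanh(m_nm_{n+1})$.

Start from layer means $\pm m_n$ on the two data points. The $S$-step of \cite{eon} takes weighted averages of the data, and returns $S_k=\sigma_km_1X$. The $\theta$-step normalizes the columns of $\sum_t\gamma_n(t)\gamma_{n+1}(t)^\T$, and returns $\theta^{(n)}_{k,l}=\frac12(1+\sigma_k\sigma_lm_nm_{n+1})$. Up to additive constants, these give $b_1=\mp h_1\sigma$ and $A_{n,n+1}=-J_{n,n+1}\sigma\sigma^\T$. By convexity, the $\Gamma$-step then returns the means $\pm m_n$.

\subsection{Modulus of a lattice box}\label{sec:box}

We include the standard estimate that $\M$ has order $\Sigma^{-3}$, where $\Sigma=\sum_{k=0}^L(k+1)^{-(D-1)/3}$. Constants here depend on $D$. Every path in $\mathcal P$ meets each shell $\|i\|_\infty=k$, and this shell has $O((k+1)^{D-1})$ units. Taking $\rho_i=(k+1)^{-(D-1)/3}/\Sigma$ on it gives $\M=O(\Sigma^{-3})$.

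For the lower bound we use the method of random paths \cite{lp}. Choose a boundary point uniformly, and join it to the centre by a monotone lattice path within bounded distance of the straight segment. A given unit $i$ in shell $k$ is visited with probability $\phi_i=O((k+1)^{1-D})$. For the optimal $\rho$, H\"older's inequality gives
\[
1\le\sum_i\phi_i\rho_i\le\M^{1/4}\Big(\sum_i\phi_i^{4/3}\Big)^{3/4}=O\big(\M^{1/4}\Sigma^{3/4}\big).
\]

\section{Discussion}

\subsection{Key findings and implications}

The convexity that guarantees unique EON predictions also limits their confidence, regardless of the data. At equal temperatures, a deep convex EON is under-confident even on a perfectly separable problem, and enlarging its simplices does not help. The layer-dependent temperatures of \cite{eon} are thus necessary for a network that is deep, convex and confident. The required temperature ratio grows as the cube of the depth, with an explicit optimal constant. In a Boltzmann machine the same cost is paid in units per layer.

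\subsection{Limitations and future directions}

Our bounds concern the probabilities that solve the inference problem. They do not limit the accuracy of the most probable label, or probabilities rescaled after inference as in \cite{fwk}. They also do not address the input reliability score of \cite{eon}. The sharp constant is established for layered architectures without lateral or skip connections. On general graphs our constants depend on the degree and on the temperature ratios of neighbours, and we have not determined the best dependence. Finally, the networks of Theorem~\ref{thm:escape} use hidden layers whose size we have not bounded. It remains open how many states per layer are needed to beat the cube law when uniqueness is required only for all inputs.

\begin{thebibliography}{99}

\bibitem{eon} D.~Bassetti, L.~Posp\'i\v{s}il, M.~Groom, T.~J.~O'Kane and I.~Horenko. An entropy-optimal path to humble AI. arXiv:2506.17940, 2025.

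\bibitem{fwk} Z.~Feng, E.~Winston and J.~Z.~Kolter. Monotone deep Boltzmann machines. \emph{Transactions on Machine Learning Research}, 2023. arXiv:2307.04990.

\bibitem{wang} T.~Wang. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651, 2026.

\bibitem{xs} X.~Xie and H.~S.~Seung. Equivalence of backpropagation and contrastive Hebbian learning in a layered network. \emph{Neural Computation}, 15:441--454, 2003.

\bibitem{pp} R.~Pemantle and Y.~Peres. The critical Ising model on trees, concave recursions and nonlinear capacity. \emph{Annals of Probability}, 38:184--206, 2010.

\bibitem{prs} S.~Pigola, M.~Rigoli and A.~G.~Setti. Existence and non-existence results for a logistic-type equation on manifolds. \emph{Transactions of the American Mathematical Society}, 362, 2010. arXiv:0706.0150.

\bibitem{gil} G.~L.~Gilardoni. On the minimum $f$-divergence for given total variation. \emph{Comptes Rendus Math\'ematique}, 343:763--766, 2006.

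\bibitem{duffin} R.~J.~Duffin. The extremal length of a network. \emph{Journal of Mathematical Analysis and Applications}, 5:200--215, 1962.

\bibitem{apc} N.~Albin and P.~Poggi-Corradini. Minimal subfamilies and the probabilistic interpretation for modulus on graphs. \emph{The Journal of Analysis}, 24:183--208, 2016.

\bibitem{sato} K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem{lp} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\end{thebibliography}
\end{document}
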